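# Which Ordinal Information Suffices for Regret-Minimizing Persuasion?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian persuasion with finitely many states, in which Receiver either *adopts* or *rejects* and Sender wants him to adopt without knowing his utility. Babichenko, Talgam-Cohen, Xu and Zabarnyi showed that Sender's regret is at most $1/e$ if she knows how Receiver ranks the states, and tends to $1$ with the number of states if she knows nothing. They asked what information is sufficient. We answer this question when Sender's information is an arbitrary set of possible rankings of the states and the outside option, and a guarantee is required for every prior.

We associate with each such set a fractional covering number $\rho$. We prove that the minimum regret under the worst prior lies between $1-1/\rho$ and $1-c/\rho^7$, for an absolute constant $c>0$. Thus the regret stays bounded away from $1$ if and only if $\rho$ is bounded, whatever the number of states. We obtain sharper bounds in two cases. If Sender knows a partial order of the states, the regret is $1-(1+o(1))/\Delta$ as $\Delta\to\infty$, where $\Delta$ is the largest number of states incomparable to one state. If her information concerns only which states are good for Receiver, and some state is known to be bad, the regret is bounded away from $1$ exactly when goodness can be tested with constant communication and one-sided error.

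## 1 Introduction

**Persuading an unknown Receiver.** In the Bayesian persuasion model of Kamenica and Gentzkow [9], Sender commits to a policy for disclosing information about a state of nature, and Receiver then acts. A seller, for instance, designs a product test in the hope that a buyer will purchase. The best test depends on the buyer's utility in every state, which the seller rarely knows.

Babichenko, Talgam-Cohen, Xu and Zabarnyi [1] measure the cost of this ignorance by *regret*: the largest loss in adoption probability relative to a Sender who knows the utility. They analyze two extremes. With $n$ states and no knowledge, the minimum regret lies between $1-2/\sqrt n$ and $1-1/(4n^2)$. With knowledge of Receiver's ranking of the states, it is at most $1/e$ for every $n$ and every prior.

**Partial knowledge.** Most situations fall between these extremes. The seller may know some comparisons and not others. She may know the ranking up to a few mistakes, or know that preferences are single-peaked. She may have an imperfect list of the products that the buyer finds acceptable.

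One intermediate case is studied in [1], namely utilities that increase in each of several attributes. There the regret can approach $1$ already with two attributes. This leaves open the general question, posed as question (b) in [1]: *which information about Receiver keeps the regret away from $1$?*

### 1.1 Our Results

**Settings of interest.** We keep the model of [1]. There are finitely many states, Receiver has two actions, and Sender maximizes the probability of adoption. Her information is a *domain* $\Sigma$, which is any set of rankings of the states together with the outside option. Adversary may choose any utility consistent with one of these rankings, with no bound on its magnitudes. Sender knows the prior. We write $\mathrm{Reg}(\Sigma)$ for the supremum, over priors, of her minimum regret.

**A characterization for all domains.** List the states in some order, and suppose that Receiver would reject in the first one. Call a state a *record* if he would adopt in it and prefers it to all the earlier states. Call it a *veto* if he ranks it below the first state. Without knowing his ranking, we try to draw a random set of states that contains any given record and no veto. The *record cover number* $\rho(\Sigma)$ is the reciprocal of the best success probability, for the worst list. Definition 2.3 gives the details. Our main result, Theorem 3.1, is that every domain satisfies

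$$\frac{c}{\rho^{6}\ln^5(2\rho)}\;\le\;1-\mathrm{Reg}(\Sigma)\;\le\;\frac1\rho .$$

The number of states does not appear in these bounds. The definition of $\rho$ involves no priors, utilities or signals.

**Partial orders.** Suppose that Sender knows a partial order of the states, and let $\Delta$ be the largest number of states incomparable to one state. Then $\rho=\Delta+1$, and we determine $1-\mathrm{Reg}(\Sigma)$ including its leading constant (Theorem 3.4). In particular, the worst-prior regret under total ignorance is $1-(1+o(1))/n$. For worst-case priors, this settles the rate left open in [1].

**Further results.** When Sender's information concerns only the set of states in which Receiver would adopt, and some state is known to lie outside it, we determine $1-\mathrm{Reg}(\Sigma)$ up to a logarithmic factor (Theorem 3.6). The table collects some consequences. A state is called good if Receiver would adopt in it.

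| Sender knows | $1-\mathrm{Reg}(\Sigma)$ |
|---|---|
| a partial order | between $\frac1{\Delta+\sqrt\Delta+4}$ and $\frac1{\Delta+1}$ |
| the ranking, up to $t\ge1$ adjacent swaps | $\Omega(1/t)$ |
| the ranking, except that one state may be moved to the top | at most $1/n$ |
| that the ranking is single-peaked on a given axis | at most $1/n$ |
| monotonicity in $k\ge2$ attributes with $m$ levels each ($k$ fixed, $m\to\infty$) | $(1+o(1))/m^k$ |
| a list containing all the good states and at most $t\ge1$ others | $\Omega(1/(t\ln 2t))$ |

### 1.2 Techniques and Organization

The negative half of Theorem 3.1 uses a prior whose masses decay geometrically along the list. The main work is to show that no prior is more than polynomially harder.

Given any prior, we sample states at many scales, list them from coarse to fine, and apply a cover to the records of this random list. Two difficulties arise. The prior mass of a state cannot pay for its use at every scale, and the number of scales is unbounded. Moreover, the cover is chosen after the sample and may be biased against us. We divide the mass of each state among the scales and show that points selected at fine scales make up for the loss at coarse ones. A Rademacher complexity estimate controls the bias.

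Section 2 gives the definitions, and Section 3 presents the results with the ideas behind them. Section 4 lists open questions. The longer proofs are in the appendices.

### 1.3 Additional Related Work

The closest work is [1]. Our lower bound adapts its division into good, normal and bad states. We also borrow its ideas of pooling rare states with common ones and of randomizing the pooled mass with a reciprocal density.

Parakhonyak and Sobolev [12] minimize regret when Receiver's prior is also unknown, mainly with two states. Sapiro-Gheiler [14] studies a maxmin Sender who knows the mean and support of Receiver's type. Gradwohl, Hu and Smorodinsky [4] study vanishingly small uncertainty about utilities. Other work treats uncertainty about Receiver's beliefs [3, 11] or learning through repeated interaction [2]. To our knowledge, no earlier result characterizes the sufficient information, even among partial orders.

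Fractional covers are a classical tool in communication complexity [10]. See [5, 6] for the study of problems with constant communication cost.

## 2 Our Setting

**States, utilities and schemes.** The state space $\Omega$ has $n$ elements, and the prior $\mu$ has full support. For $w\in\mathbb R_{\ge0}^\Omega$ write $w(T)=\sum_{x\in T}w_x$ and $|w|=w(\Omega)$, and let $w|_T$ be the restriction of $w$ to $T$. Inequalities between vectors are coordinatewise, and $t^+=\max\{t,0\}$.

Receiver gets $u(x)$ from adopting in state $x$ and $0$ from rejecting. He adopts at a posterior $p$ if and only if $\langle u,p\rangle\ge0$. A signaling scheme $\pi$ induces a random posterior with mean $\mu$. Let $\mathrm{Val}(\pi,u)$ be the probability of adoption, and let $\mathrm{OPT}(u)=\max_\pi\mathrm{Val}(\pi,u)$. Pooling the signals that lead to adoption gives the familiar knapsack formula [13, 1]

$$\mathrm{OPT}(u)=\max\{|\nu| : 0\le\nu\le\mu,\ \langle u,\nu\rangle\ge0\}.\tag{1}$$

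It is convenient to describe schemes by unnormalized posteriors.

**Observation 2.1.** *Let $W$ be a random vector in $\mathbb R^\Omega_{\ge0}$ with $\mathbb E W\le\mu$. There is a scheme $\pi$ such that, for every $u$,*
$$\mathrm{Val}(\pi,u)\ge\mathbb E\big[\,|W|\,\mathbf 1\{\langle u,W\rangle\ge0\}\big].$$
*If $\mathbb EW\le\mu/2$, the scheme can also satisfy $\mathrm{Val}(\pi,u)\ge\frac12\mu(\{x:u(x)\ge0\})$.*

Indeed, give the pair (signal $w$, state $x$) the probability $w_x\Pr[W\in dw]$, so that the posterior is $w/|w|$. On all the remaining prior mass, reveal the state.

### 2.1 Ordinal Information

A *ranking* $\theta$ is a linear order $\succ_\theta$ on $\Omega\cup\{\bot\}$, where $\bot$ stands for rejection. States above $\bot$ are *good* and the others are *bad*. A utility $u$ is *consistent* with $\theta$ if $u(x)\ge u(y)$ whenever $x\succ_\theta y$, and $u(x)\ge0$ exactly for the good states. As in [1], utilities may have ties, but Sender is not told about them.

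A *domain* $\Sigma$ is a nonempty set of rankings. It is *sign-free* if it restricts only the order of the states and allows $\bot$ in every position.

**Definition 2.2.** The *regret of a domain* is
$$\mathrm{Reg}(\Sigma)=\sup_\mu\ \inf_\pi\ \sup_u\ \{\mathrm{OPT}(u)-\mathrm{Val}(\pi,u)\},$$
where $u$ ranges over the utilities consistent with some $\theta\in\Sigma$.

### 2.2 The Record Cover Number

An *enumeration* is a list $x_0,\dots,x_{n-1}$ of all the states. Its first state $x_0$ is the *anchor*. Fix an enumeration and a ranking $\theta$.

- If the anchor is bad, the *records* of $\theta$ are the good states that it ranks above all the earlier states in the list. If the anchor is good, it is the only record.
- The *vetoes* of $\theta$ are the bad states that it ranks below the anchor.

A *demand* is a pair $(\theta,x)$ in which $\theta\in\Sigma$ and $x$ is a record of $\theta$. A set $S\subseteq\Omega$ *serves* this demand if it contains $x$ and no veto of $\theta$.

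**Definition 2.3.** The *record cover number* $\rho(\Sigma)$ is the least $\rho\ge1$ with the following property: for every enumeration there is a random set $S$ that serves each demand with probability at least $1/\rho$.

A uniformly random singleton shows that $\rho\le n$.

## 3 Regret Minimization

We first treat arbitrary domains. We then turn to two families in which the dependence on $\rho$ can be determined more precisely.

### 3.1 Arbitrary Domains

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every finite state space and every domain $\Sigma$ with record cover number $\rho$,*
$$1-\frac1\rho\;\le\;\mathrm{Reg}(\Sigma)\;\le\;1-\frac{c}{\rho^6\ln^5(2\rho)}.$$
*In particular, a family of domains has regret bounded away from $1$ if and only if its record cover numbers are bounded.*

The full proof is in Appendices A and B.

*Proof idea of Theorem 3.1.* For the lower bound, give $x_j$ prior mass proportional to $\delta^j$. Given a demand, Adversary makes its record just valuable enough to offset the anchor, and makes its vetoes very costly. An informed Sender pools the record with the anchor and obtains almost $1$. A successful posterior must, with rare exceptions, put noticeable weight on the record and almost none on the vetoes. Hence a good scheme yields a good cover.

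For the upper bound, Sender draws an anchor from the prior and pools it with a reweighted random set of states. The positive part of Receiver's utility is a combination of indicators of top segments of his ranking. It therefore suffices to capture a share of each such segment while avoiding the vetoes. The first listed state of a segment is a record, so the cover catches it. The work lies in choosing weights that let the caught states represent their segments without exceeding the prior. ∎

A simple way to prove that $\rho$ is large is to find demands that conflict pairwise, as in a fooling-set argument. A *ladder of length $m$* in a sign-free domain consists of distinct states $y_1,\dots,y_m$ and rankings $\theta_1,\dots,\theta_m\in\Sigma$ such that $y_i\succeq_{\theta_i}y_1$ for all $i$, and $y_1\succ_{\theta_i}y_k$ for all $i<k$.

**Lemma 3.2.** *If a sign-free domain has a ladder of length $m$, then $\rho\ge m$.*

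*Proof.* Use an enumeration that starts with $y_1,y_m,y_{m-1},\dots,y_2$. In $\theta_i$, place $\bot$ immediately below $y_i$. Then $y_i$ is a record of $\theta_i$, and every $y_k$ with $k>i$ is a veto. No set serves two of the demands $(\theta_i,y_i)$. ∎

**Corollary 3.3.** *Consider sign-free domains on $n\ge2$ states.*

1. *The single-peaked rankings on a given axis have regret at least $1-1/n$.*
2. *So do the rankings obtained from a known order by moving at most one state to the top.*
3. *A domain that allows $M$ orders of the states has regret at least $1-M^{-1/(n-1)}$.*

*Proof.* For the first two items let $y_i=i$. In item 1, take $\theta_i$ to be $i\succ i-1\succ\dots\succ1\succ i+1\succ\dots\succ n$. In item 2, obtain $\theta_i$ from $1\succ2\succ\dots\succ n$ by moving $i$ to the top. Both are ladders of length $n$.

For item 3, restrict the allowed orders to the states $1,\dots,k$. Suppose that $m$ distinct restrictions agree on $1,\dots,k-1$. Their sets of states weakly above $k$ form a chain $U_1\subsetneq\dots\subsetneq U_m$. Taking $y_1=k$ and $y_i\in U_i\setminus U_{i-1}$ gives a ladder, so $m\le\rho$. By induction on $k$, $M\le\rho^{n-1}$. Now apply Theorem 3.1. ∎

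Thus, without information about signs, a regret bounded away from $1$ requires Sender to know all but $O(n)$ of the $\log_2 n!$ bits of the ranking. Item 2 shows that even $\log_2 n$ missing bits can be too many.

### 3.2 Partial Orders

Given a partial order on $\Omega$, let $\Sigma$ be the sign-free domain of its linear extensions. The consistent utilities are exactly the non-decreasing ones. Let $\Delta$ be the largest number of states incomparable to a single state.

**Theorem 3.4.** *For every finite partial order, $\rho(\Sigma)=\Delta+1$ and*
$$1-\frac1{\Delta+1}\;\le\;\mathrm{Reg}(\Sigma)\;\le\;1-\frac1{\Delta+\sqrt\Delta+4}.$$
*For each prior, the upper bound is guaranteed by an explicit scheme with at most $\Delta+\sqrt\Delta+4$ signals.*

The worst-placed state decides the outcome. For example, adding a single incomparable state to a long chain raises the regret from $1/e$ to nearly $1$. The full proof is in Appendix C.

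*Proof idea of Theorem 3.4.* Let $\varepsilon=1/(\Delta+\sqrt\Delta+4)$. Only utilities with $\mathrm{OPT}(u)\ge1-\varepsilon$ matter. An informed Sender then need not discard any state that has prior mass at least $\varepsilon$ below it, so such states can be merged. After setting aside some low states of small total mass, at most $\Delta+\sqrt\Delta+3$ blocks remain. We build one signal of probability $\varepsilon$ for each block, in such a way that Receiver cannot reject them all. ∎

**Corollary 3.5.**

1. *With no information, $\mathrm{Reg}=1-(1+o(1))/n$.*
2. *For utilities on $\{1,\dots,m\}^k$ that are non-decreasing in each coordinate, with $k\ge2$ fixed and $m\to\infty$, $\mathrm{Reg}=1-(1+o(1))/m^k$.*
3. *If the order of the states is known up to $t$ adjacent swaps, then $\mathrm{Reg}\le1-1/(2t+\sqrt{2t}+4)$.*

*Proof.* In item 1, $\Delta=n-1$. In item 2, the state $(m,1,\dots,1)$ is comparable to at most $m^{k-1}+m$ states. In item 3, two states more than $t$ positions apart keep their relative order. The domain is therefore contained in that of a partial order with $\Delta\le2t$. ∎

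For two attributes, item 2 replaces the lower bound $1-O(1/\sqrt m)$ of [1] with the asymptotically exact value. Under the worst prior, monotonicity in several attributes is asymptotically no better than ignorance.

### 3.3 Information about Signs

Let $\mathcal P$ be a nonempty family of subsets of $\Omega$. Let $\Sigma_{\mathcal P}$ consist of all the rankings whose set of good states belongs to $\mathcal P$. Let $\chi\ge1$ be the least number for which some random set $S$ satisfies
$$\Pr[x\in S\subseteq P]\ge1/\chi\qquad\text{for all }x\in P\in\mathcal P.$$

**Theorem 3.6.** *For every such family,*
$$\mathrm{Reg}(\Sigma_{\mathcal P})\le1-\frac1{128\,\chi\ln(2\chi)}.$$
*If some state belongs to no member of $\mathcal P$, then $\rho(\Sigma_{\mathcal P})=\chi$, and hence $\mathrm{Reg}(\Sigma_{\mathcal P})\ge1-1/\chi$.*

The proof is in Appendix D.

The number $\chi$ is the fractional rectangle cover number [10] of the problem in which Alice holds $P$, Bob holds $x$, and they must decide whether $x\in P$. It is bounded exactly when this problem has a public-coin protocol of bounded cost that never accepts a non-member and accepts each member with probability at least $1/2$. In one direction, the players test $\lceil\chi\rceil$ independent copies of $S$. In the other, a $b$-bit protocol has at most $2^b$ accepting rectangles for each value of the coins, so $\chi\le2^{b+1}$.

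The theorem reveals an asymmetry between two kinds of error. Suppose that Sender's list contains all the good states and at most $t$ bad ones. Keeping each listed state independently with probability $1/(t+1)$ gives $\chi\le e(t+1)$, whatever the length of the list. Now suppose that the list omits a single good state, which could be any one of $m$ candidates. Then $\chi\ge m$, since the events required for the different candidates are disjoint.

## 4 Conclusions and Future Work

When Sender knows a set of possible rankings, one combinatorial number determines whether her regret can be kept away from $1$ under every prior.

The general bound has a polynomial gap and a small constant, and we do not claim that its scheme can be computed efficiently. In both families that we analyzed more closely, $1-\mathrm{Reg}$ is within a logarithmic factor of $1/\rho$. Whether this holds for all domains is open. It would also be interesting to characterize the regret for each fixed prior, and to allow cardinal information such as bounds on ratios of utilities.

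## Appendix A. Proof of Theorem 3.1

### A.1 The lower bound

We may assume $\rho>1$. Take an enumeration $x_0,\dots,x_{n-1}$ for which the best possible serving probability is $1/\rho$. For small $\delta>0$, let $\mu(x_k)$ be proportional to $\delta^k$. Then $\mu(x_0)\ge1-\delta$ and $\mu(\{x_k:k>j\})\le\delta^{j+1}$.

Fix a scheme $\pi$ with worst-case regret $R$ under this prior. From its random posterior $p$, form the random set
$$S=\{x_k: p(x_k)\ge\delta^k/4\}.$$

Consider a demand $(\theta,x_j)$, and let $T=\{y:y\succeq_\theta x_j\}$. Every state of $T$ other than $x_j$ comes after $x_j$ in the enumeration. Define
$$u(y)=\begin{cases}\delta^{-j}&y\in T,\\ 0&y\text{ is good and }y\notin T,\\ -1&y\text{ is bad and not a veto},\\ -5\delta^{-2n}&y\text{ is a veto}.\end{cases}$$
This utility is consistent with $\theta$. The vector $\mu|_{\{x_0,x_j\}}$ is feasible in (1), so $\mathrm{OPT}(u)\ge1-\delta$. Hence $\mathrm{Val}(\pi,u)\ge1-\delta-R$.

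By Markov's inequality, except with probability $6\delta$,
$$p(x_0)\ge\tfrac12\qquad\text{and}\qquad p(\{x_k:k>j\})\le\delta^j/4 .$$
Suppose that both inequalities hold and Receiver adopts. If $j=0$, then $x_j\in S$. If $j>0$, then $u(x_0)=-1$, so $p(T)\ge\delta^j/2$, and again $x_j\in S$. Adoption also forces $p(y)\le\delta^n/5$ for every veto $y$, so $S$ contains no veto.

Thus $S$ serves every demand with probability at least $1-7\delta-R$. It follows that $R\ge1-1/\rho-7\delta$. Let $\delta\to0$. ∎

### A.2 The upper bound

A *top set* of $\theta$ is a set $\{y:y\succeq_\theta x\}$ in which $x$ is good. Put
$$r=18\rho,\qquad\alpha=\frac1{100\,r^3\ln^2r}.$$
The following lemma is proved in Appendix B.

**Lemma A.1.** *For every prior $\mu$ and state $z$, there is a random vector $Y\ge0$ with finitely many values, $\mathbb EY\le\mu$ and $Y_z=0$, that has the following property. For every $\theta\in\Sigma$ in which $z$ is bad, and every top set $T$ of $\theta$,*
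$$\mathbb E\Big[\mathbf 1\{Y_y=0\text{ for all }y\prec_\theta z\}\cdot\min\Big\{1,\frac{Y(T)}{\mu(T)}\Big\}\Big]\ge\alpha.\tag{2}$$

We also use an elementary calculation. Say that $b$ is *log-uniform on* $[b_0,1]$ if it has density $1/(b\ln(1/b_0))$ there. For a random variable $G\le1$ independent of $b$,
$$\mathbb E[b\,\mathbf 1\{b\le G\}]=\frac{\mathbb E(G-b_0)^+}{\ln(1/b_0)}\ge\frac{\mathbb EG-b_0}{\ln(1/b_0)}.\tag{3}$$

**The scheme.** Draw $z\sim\mu$, and then draw the vector $Y$ of Lemma A.1 for this $z$. Independently, draw $b$ log-uniform on $[\alpha/4,1]$. Set
$$W=\tfrac14\Big(Y+\tfrac b4\mathbf 1_{\{z\}}\Big).$$
Then $\mathbb EW\le\mu/2$. Let $\pi$ be the scheme of Observation 2.1.

**Easy cases.** Let $u$ be consistent with $\theta\in\Sigma$, and put $\eta=\alpha/16$. If $\mathrm{OPT}(u)<1/2$, the regret is below $1/2$. If the good states have mass at least $\eta$, then $\mathrm{Val}(\pi,u)\ge\eta/2$. Assume from now on that neither case holds.

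**Useful anchors.** Let $U_z$ be the set of states ranked strictly above $z$. The states with $\mu(U_z)<2\eta$ have total mass at least $2\eta$. The bad ones among them therefore form a set $Z$ with $\mu(Z)\ge\eta$.

Let $\nu$ be optimal in (1), and let $z\in Z$. Outside $U_z$ we have $u\le u(z)<0$, and $\nu$ has mass at least $1/2-2\eta\ge1/4$ there. Thus
$$0\le\langle u,\nu\rangle\le\langle u^+,\mu\rangle+u(z)/4.$$
In particular $\langle u^+,\mu\rangle>0$. Rescale $u$ so that $\langle u^+,\mu\rangle=1$. Then $u(z)\ge-4$ for every $z\in Z$.

**Adoption.** By monotonicity, $u^+=\sum_k\beta_k\mathbf 1_{T_k}/\mu(T_k)$ for some top sets $T_k$ and nonnegative weights $\beta_k$ that sum to $1$. Condition on an anchor $z\in Z$, and define
$$F=\mathbf 1\{\operatorname{supp}Y\subseteq U_z\}\sum_k\beta_k\min\Big\{1,\frac{Y(T_k)}{\mu(T_k)}\Big\},\qquad G=F-4Y(U_z).$$
Then $G\le1$, and Lemma A.1 gives $\mathbb EG\ge\alpha-8\eta=\alpha/2$.

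If $b\le G$, then $F>0$, so $Y$ is supported on $U_z$, where $u\ge-4$. Consequently
$$4\langle u,W\rangle\ge F-4Y(U_z)-b\ge0,$$
and Receiver adopts. Since $|W|\ge b/16$, inequality (3) yields
$$\mathrm{Val}(\pi,u)\ge\frac{\eta}{16}\cdot\frac{\alpha/4}{\ln(4/\alpha)}=\frac{\alpha^2}{1024\ln(4/\alpha)}.$$

This quantity is smaller than both $1/2$ and $\eta/2$, so it bounds $1-\mathrm{Reg}(\Sigma)$ from below in all cases. It is at least $c/(\rho^6\ln^5(2\rho))$ for an absolute constant $c>0$. ∎

## Appendix B. Proof of Lemma A.1

Fix $\mu$ and $z$. Let $\mathcal D$ be the finite set of pairs $d=(\theta_d,T_d)$ to which the lemma applies. If it is empty, take $Y=0$. Call the left side of (2) the *payoff* of $d$. Note that $z$ belongs to no $T_d$.

### B.1 Separating the scales

The requirements on $Y$ other than (2) are preserved under mixtures, so the achievable payoff vectors form a convex set. By the separating hyperplane theorem, it suffices to achieve an average payoff greater than $\alpha$ against each distribution $\lambda$ on $\mathcal D$.

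Let $L=\lceil\log_2(32r^8)\rceil$ and $\tau=2^{-L}$. Since $r\ge18$, we have $L\le14\ln r$. Each $\mu(T_d)$ lies in $(2^{-k-1},2^{-k}]$ for a unique integer $k\ge0$. Some residue class of $k$ modulo $L$ has $\lambda$-weight at least $1/L$. Condition $\lambda$ on this class, and delete the pairs of weight zero from $\mathcal D$. As $6\cdot14<100$, it now suffices to achieve average payoff
$$\frac1{6r^3\ln r}.\tag{4}$$

There are now numbers $s_i=s_0\tau^i$ such that each $d$ has a *scale* $i(d)\ge0$ with
$$s_{i(d)}/2<\mu(T_d)\le s_{i(d)}.$$
Define the functions
$$q_d=\frac{\mathbf 1_{T_d}}{\mu(T_d)},\qquad h_i=\sum_{d:\,i(d)=i}\lambda_dq_d,\qquad h=\sum_ih_i .$$
Then $\langle h,\mu\rangle=1$. States with $h(x)=0$ receive $Y_x=0$ and are omitted from the sums below.

### B.2 The construction

A *slot* is a pair $(i,x)$ with $h_i(x)>0$. For a slot, $\mu_x\le s_i$. Draw independent Bernoulli variables $\xi_{i,x}$ with means $\mu_x/s_i$, one for each slot, and set $\xi_{i,x}=0$ for all other pairs. Let $A_i=\{x:\xi_{i,x}=1\}$.

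Enumerate the states as follows: first $z$, then $A_0$, then $A_1$, and so on, skipping repetitions, and finally the remaining states. Draw $S$ from the distribution that Definition 2.3 provides for this enumeration. Put
$$Y_x=\mathbf 1\{x\in S\}\sum_i\xi_{i,x}\,s_i\,\frac{h_i(x)}{h(x)}.$$
These are inverse-probability weights [7], with the mass of $x$ divided among the scales in the proportions $h_i(x)/h(x)$. Hence $\mathbb EY\le\mu$. Also $Y_z=0$.

Let $\Lambda^*$ be the random set of pairs $d$ for which $S$ contains no veto of $\theta_d$ and contains some state $x_d\in A_{i(d)}\cap T_d$. For $d\in\Lambda^*$, the indicator in (2) equals $1$.

The set $T_d$ misses $A_{i(d)}$ with probability at most $e^{-1/2}$. It meets some $A_j$ with $j<i(d)$ with probability at most $\tau+\tau^2+\dots\le2\tau$. So, with probability at least $1/3$, the first state of $T_d$ in the enumeration belongs to $A_{i(d)}$. That state is a record of $\theta_d$, because $T_d$ is a top set and the anchor is bad. Therefore
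$$\mathbb E\,\lambda(\Lambda^*)\ge\frac1{3\rho}=\frac6r.\tag{5}$$

### B.3 A uniform sampling bound

Put $\varepsilon=r^{-2}$. For any $\Lambda\subseteq\mathcal D$, define
$$\varphi_i^\Lambda=\sum_{d\in\Lambda:\,i(d)=i}\lambda_dq_d,\qquad c_i^\Lambda=\frac{h_i+\sum_{j<i}\varphi_j^\Lambda}{h},\qquad f_i^\Lambda=\Big(1-\frac{c^\Lambda_i}{\varepsilon}\Big)^+.$$

The number $c_i^\Lambda(x)$ measures how useful it is to select $x$ at scale $i$. The term $h_i$ accounts for that scale itself, and the other terms account for the coarser pairs in $\Lambda$. The function $f_i^\Lambda$ marks the points of little use. The next lemma says that few pairs are represented by such points, even if $\Lambda$ is chosen after the sample is seen.

**Lemma B.1.** *With a maximum over the empty set read as $0$,*
$$\mathbb E\max_{\Lambda\subseteq\mathcal D}\ \sum_{d\in\Lambda}\lambda_d\max_{x\in A_{i(d)}\cap T_d}f^\Lambda_{i(d)}(x)\le\frac3r.$$

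We use two standard facts; see [8] and [15, Chapter 26, in particular Lemma 26.9]. In both, $\Lambda$ ranges over a finite set and the $\sigma_k$ are independent uniform signs.

- *Symmetrization.* For independent bounded random functions $X_k$,
$$\mathbb E\max_\Lambda\sum_k\big(X_k(\Lambda)-\mathbb EX_k(\Lambda)\big)\le2\,\mathbb E\max_\Lambda\sum_k\sigma_kX_k(\Lambda).$$
- *Contraction.* For real numbers $v_k(\Lambda)$ and $\ell$-Lipschitz functions $\psi_k$,
$$\mathbb E\max_\Lambda\sum_k\sigma_k\psi_k(v_k(\Lambda))\le\ell\,\mathbb E\max_\Lambda\sum_k\sigma_kv_k(\Lambda).$$

*Proof of Lemma B.1.* We suppress the superscript $\Lambda$.

**Step 1: typical points.** Let $m_d=\sum_y\mu_yq_d(y)f_{i(d)}(y)$. Fix $y$, and let $i$ be the largest scale in use with $f_i(y)>0$, if there is one. Then
$$\sum_j\varphi_j(y)f_j(y)\le\sum_{j\le i}\varphi_j(y)\le h(y)c_i(y)\le\varepsilon h(y).$$
Summing against $\mu$ gives, for every $\Lambda$,
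$$\sum_{d\in\Lambda}\lambda_dm_d\le\varepsilon.\tag{6}$$

**Step 2: comparing sampled points with typical points.** For $x\in T_d$, define
$$m_d(x)=\sum_{y:\,h(y)\ge h(x)}\mu_yq_d(y)f_{i(d)}(y),\qquad g_d(x)=\big(f_{i(d)}(x)-r\,m_d(x)\big)^+,$$
and set $g_d(x)=0$ outside $T_d$. The restriction to $h(y)\ge h(x)$ will be needed in Step 4.

On $T_d$ we have $f_{i(d)}(x)\le r\,m_d+g_d(x)$ and $s_{i(d)}q_d(x)\ge1$. By (6), the sum in the lemma is therefore at most $1/r+B(\Lambda)$, where
$$B(\Lambda)=\sum_{(i,x)}\xi_{i,x}\,s_i\sum_{d\in\mathcal D:\,i(d)=i}\lambda_dq_d(x)g_d(x).$$

Fix $\Lambda$ and $d$. The function $g_d$ is at most $f_{i(d)}$ and vanishes outside $C=\{x\in T_d:m_d(x)<1/r\}$. If $C$ is nonempty and $x'$ minimizes $h$ on $C$, then
$$\sum_x\mu_xq_d(x)g_d(x)\le m_d(x')<1/r.$$
Hence $\mathbb EB(\Lambda)\le1/r$ for each fixed $\Lambda$. It remains to prove that
$$\mathbb E\max_\Lambda\big(B(\Lambda)-\mathbb EB(\Lambda)\big)\le1/r.\tag{7}$$

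**Step 3: symmetrization.** Write $k=(i,x)$ for a slot, and let $a_k=\xi_{i,x}s_ih_i(x)$. For each slot, draw a pair $d_k$ of scale $i$, choosing $d$ with probability $\lambda_dq_d(x)/h_i(x)$. Then draw $y_k\sim\mu(\cdot\mid T_{d_k})$. These draws are independent across slots and independent of $\xi$ and $\sigma$.

For quantities $v_k$ that depend on $\Lambda$, write
$$\mathcal R[v_k]=\mathbb E\max_\Lambda\sum_k\sigma_ka_kv_k.$$
Contraction applies to $\mathcal R$ after conditioning on everything except the signs, because $t\mapsto a_k\psi(t/a_k)$ has the same Lipschitz constant as $\psi$ when $a_k>0$.

By symmetrization and Jensen's inequality, the left side of (7) is at most $2\mathcal R[g_{d_k}(x)]$. Moreover,
$$\begin{aligned}\mathcal R[g_{d_k}(x)]&\le\mathcal R[f_i(x)-r\,m_{d_k}(x)]\\&\le\mathcal R[f_i(x)]+r\,\mathcal R[m_{d_k}(x)]\\&\le\mathcal R[f_i(x)]+r\,\mathcal R\big[\mathbf 1\{h(y_k)\ge h(x)\}f_i(y_k)\big].\end{aligned}\tag{8}$$
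The first line is contraction. The second uses the symmetry of the signs. The third is Jensen's inequality over the $y_k$.

**Step 4: bounding the two terms.** Both terms in the last line of (8) involve an expression $\mathcal R[\mathbf 1\{h(t_k)\ge h(x)\}f_i(t_k)]$, with $t_k=x$ or $t_k=y_k$. Define
$$b_{k,d}=a_k\,\mathbf 1\{h(t_k)\ge h(x)\}\,\mathbf 1\{i(d)<i\}\,\frac{q_d(t_k)}{h(t_k)}.$$
The value $f_i(t_k)$ is a $(1/\varepsilon)$-Lipschitz function of $\sum_{j<i}\varphi_j(t_k)/h(t_k)$. By contraction, the expression is at most
$$\frac1\varepsilon\,\mathbb E\max_\Lambda\sum_{d\in\Lambda}\lambda_d\sum_k\sigma_kb_{k,d}\le\frac1\varepsilon\sum_{d\in\mathcal D}\lambda_d\Big(\mathbb E\sum_kb_{k,d}^2\Big)^{1/2}.$$

Whenever $b_{k,d}\ne0$, we have $h_i(x)\le h(t_k)$ and $i>i(d)$. Thus $b_{k,d}\le s_i/\mu(T_d)\le2\tau$.

Next, for every scale $i$ and state $y$,
$$\sum_x\mu_xh_i(x)\Pr[t_{(i,x)}=y]=\mu_yh_i(y).$$
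This is immediate for $t_k=x$. For $t_k=y_k$, the left side is $\sum_{d:\,i(d)=i}\lambda_d\big(\sum_x\mu_xq_d(x)\big)\mu_yq_d(y)$, and the inner sum equals $1$. Since $\mathbb Ea_k=\mu_xh_i(x)$, it follows that
$$\mathbb E\sum_kb_{k,d}\le\sum_i\sum_y\mu_yh_i(y)\frac{q_d(y)}{h(y)}=1 .$$

So each of the two expressions is at most $\sqrt{2\tau}/\varepsilon$. The left side of (7) is then at most
$$2(1+r)r^2\sqrt{2\tau}\le4r^3\cdot\frac1{4r^4}=\frac1r.\qquad∎$$

### B.4 Completing the proof

Take $\Lambda=\Lambda^*$ in the definitions of $\varphi_i$, $c_i$ and $f_i$. Let
$$V_d=\sum_{i\ge i(d)}\sum_{x\in S}\xi_{i,x}\,s_i\,\frac{h_i(x)}{h(x)}\,q_d(x).$$
Then $V_d\le Y(T_d)/\mu(T_d)$. Exchanging sums and using $h_i\ge\varphi_i$, we obtain
$$\begin{aligned}\sum_{d\in\Lambda^*}\lambda_dV_d&=\sum_i\sum_{x\in A_i\cap S}s_i\frac{h_i(x)}{h(x)}\Big(\varphi_i(x)+\sum_{j<i}\varphi_j(x)\Big)\\&\ge\sum_i\sum_{x\in A_i\cap S}s_i\,\varphi_i(x)\,c_i(x)\\&\ge\sum_{d\in\Lambda^*}\lambda_d\,c_{i(d)}(x_d).\end{aligned}$$
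The last step uses $s_{i(d)}q_d(x_d)\ge1$. Since $c_i\ge\varepsilon(1-f_i)$, inequality (5) and Lemma B.1 give
$$\mathbb E\sum_{d\in\Lambda^*}\lambda_dV_d\ge\varepsilon\Big(\frac6r-\frac3r\Big)=\frac3{r^3}.\tag{9}$$

It remains to account for the truncation in (2). Define $\widehat V_d$ like $V_d$, but without the restriction $x\in S$. It is a sum of independent variables in $[0,2]$, and its mean is at most $1$. Using $e^t\le1+(e-1)t$ on $[0,1]$, we get $\mathbb Ee^{\widehat V_d/2}\le e$.

Let $K=6\ln r$. Since $t^+\le2e^{t/2-1}$ for all real $t$,
$$\mathbb E(\widehat V_d-K)^+\le2e^{-K/2}=2/r^3.$$
We also have $V_d\le K\min\{1,Y(T_d)/\mu(T_d)\}+(\widehat V_d-K)^+$. Together with (9), this gives
$$\mathbb E\sum_{d\in\Lambda^*}\lambda_d\min\Big\{1,\frac{Y(T_d)}{\mu(T_d)}\Big\}\ge\frac1{Kr^3}.$$
The average payoff is therefore at least (4). ∎

## Appendix C. Proof of Theorem 3.4

In this appendix, "above" and "below" refer to the strict partial order.

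**The cover number.** Let $z$ be the anchor. Consider the set consisting of $z$ and all the states above it, and the singletons of the states incomparable to $z$. Every demand is served by one of these sets, so $\rho\le\Delta+1$.

Conversely, let $y_1$ be incomparable to $\Delta$ states. List them as $y_2,\dots,y_{\Delta+1}$ so that no state is above an earlier one. Let $V_i$ consist of $y_1$, $y_i$ and all the states above either of them. This set is upward closed, has $y_1$ as a minimal element, and contains no $y_k$ with $k>i$. Some linear extension therefore ranks $V_i$ on top, with $y_1$ last in $V_i$. These extensions form a ladder. Lemma 3.2 and Theorem 3.1 give $\rho=\Delta+1$ and the lower bound on the regret.

For the upper bound, fix $\mu$ and let $\varepsilon=1/(\Delta+\sqrt\Delta+4)$. Call a state *safe* if the states below it have total mass at least $\varepsilon$. Minimal states are unsafe, and so is every state below an unsafe state.

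**Lemma C.1.** *The state space can be partitioned into a possibly empty set $N$ and nonempty blocks $B_1,\dots,B_m$ such that:*

1. *each block is a singleton or consists of safe states;*
2. *$\mu(N)+\max\{m,2\}\,\varepsilon\le1$, and $m\le\Delta+\sqrt\Delta+3$;*
3. *some block of mass at least $\varepsilon$ has all its states above all the states of $N$.*

*Proof.* Suppose first that every state has mass less than $\varepsilon$. Take a maximal unsafe state $z$, and let $N$ be the set of states below it, so that $\mu(N)<\varepsilon$. The states above $z$ are safe and have mass at least $1-(\Delta+2)\varepsilon\ge\varepsilon$. They form one block. The at most $\Delta+1$ remaining states form singletons.

Now suppose that $\mu_v\ge\varepsilon$ for some state $v$. All the states above $v$ are safe. Let $C$ be the set of unsafe states below $v$, and let $I$ be the set of unsafe states incomparable to $v$. Then $|I|\le\Delta$.

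We will choose $N\subseteq C$. The blocks will be $\{v\}$, the set of all safe states other than $v$ (if there are any), and the singletons of $(C\setminus N)\cup I$. Conditions 1 and 3 then hold. If $\mu(C)\le\sqrt\Delta\,\varepsilon$, take $N=C$. Then $m\le\Delta+2$, and condition 2 holds.

Otherwise, assign to each $y\in C$ a maximal element $z(y)$ of $C$ that equals $y$ or lies above it. Every $x\in I$ is unsafe, so the states $y$ with $z(y)$ below $x$ have mass less than $\varepsilon$. Hence
$$\sum_{y\in C}\mu_y\,\big|\{x\in I:x\text{ is above }z(y)\}\big|\le\Delta\varepsilon.$$
As $\mu(C)>\sqrt\Delta\,\varepsilon$, some maximal element $z$ of $C$ has at most $\sqrt\Delta$ states of $I$ above it.

Let $N$ be the set of states below $z$. Then $N\subseteq C$ and $\mu(N)<\varepsilon$. Each state of $(C\setminus N)\cup I$ equals $z$, is incomparable to $z$, or is a state of $I$ above $z$. Thus $m\le\Delta+\sqrt\Delta+3$, and condition 2 holds. ∎

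**The scheme.** As in the alias method [16], we top up the light blocks with the surplus of the heavy ones. Let $M_i=\mu(B_i)$ and $p_i=\mu|_{B_i}/M_i$. Let $H=\{i:M_i\ge\varepsilon\}$. By condition 2,
$$E:=\sum_{i\in H}(M_i-\varepsilon)\ \ge\ \sum_{l\notin H}(\varepsilon-M_l).\tag{10}$$
In particular, $E>0$ if there is a light block. Define
$$w^i=\varepsilon p_i\quad(i\in H),\qquad w^l=M_lp_l+\frac{\varepsilon-M_l}{E}\sum_{i\in H}(M_i-\varepsilon)p_i\quad(l\notin H).$$
Each of these vectors has mass $\varepsilon$, and by (10) their sum is at most $\mu$. Use one signal for each vector and one more for the remaining prior mass.

**The guarantee.** It suffices to show that if $u$ is non-decreasing and $\mathrm{OPT}(u)\ge1-\varepsilon$, then $\langle u,w^i\rangle\ge0$ for some $i$.

If $u\ge0$ somewhere on $N$, the block in condition 3 gives such an $i$. Assume therefore that $u<0$ on $N$.

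Take a linear extension along which $u$ is non-decreasing. Let $\nu$ be obtained from $\mu$ by removing the lowest $\varepsilon$ of its mass in this order. Among the vectors between $0$ and $\mu$ of mass $1-\varepsilon$, this one maximizes the inner product with $u$. Scaling down an optimizer of (1) therefore shows that $\langle u,\nu\rangle\ge0$.

No mass is removed from a safe state. By condition 1, the restriction $\nu'$ of $\nu$ to $\Omega\setminus N$ has the form
$$\nu'=\sum_it_iM_ip_i,\qquad 0\le t_i\le1,\qquad t_iM_i\ge M_i-\varepsilon.$$
It is nonzero by condition 2, and $\langle u,\nu'\rangle\ge0$ because $u<0$ on $N$.

Put $\beta=\sum_{l\notin H}t_l(\varepsilon-M_l)/E$, with $\beta=0$ if there are no light blocks. By (10), $\beta\le1$. Then
$$\nu'=\sum_{l\notin H}t_lw^l+\sum_{i\in H}\frac{t_iM_i-\beta(M_i-\varepsilon)}{\varepsilon}\,w^i .$$
All the coefficients are nonnegative, and not all are zero. Hence some $w^i$ satisfies $\langle u,w^i\rangle\ge0$, and the regret is at most $1-\varepsilon$. ∎

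## Appendix D. Proof of Theorem 3.6

Fix a prior $\mu$. Independently draw a set $S$ that attains $\chi$, a state $z\sim\mu$, and a number $b$ that is log-uniform on $[1/(2\chi),1]$. Apply Observation 2.1 to
$$W=\tfrac14\Big(\mu|_S+\tfrac b4\mathbf 1_{\{z\}}\Big),$$
which satisfies $\mathbb EW\le\mu/2$.

Let $u$ have good set $P\in\mathcal P$. We may assume $\mathrm{OPT}(u)\ge1/2$. If $\langle u^+,\mu\rangle=0$, then (1) gives $\mu(P)\ge1/2$, and so $\mathrm{Val}(\pi,u)\ge1/4$.

Otherwise, rescale $u$ so that $\langle u^+,\mu\rangle=1$. An optimizer of (1) puts mass at most $1/4$ on the states with $u<-4$. Hence $\Pr[u(z)\ge-4]\ge1/4$.

Let $F=\mathbf 1\{S\subseteq P\}\langle u^+,\mu|_S\rangle$. Then $F\le1$ and $\mathbb EF\ge1/\chi$. Receiver adopts whenever $u(z)\ge-4$ and $b\le F$. By (3) and $|W|\ge b/16$,
$$\mathrm{Val}(\pi,u)\ge\frac14\cdot\frac1{16}\cdot\frac1{2\chi\ln(2\chi)}=\frac1{128\,\chi\ln(2\chi)}.$$
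This proves the first claim.

Records are good and vetoes are bad, so $\rho\le\chi$ always holds. Suppose now that a state $z$ belongs to no member of $\mathcal P$. Take an enumeration with anchor $z$, and let $S$ serve each of its demands with probability at least $1/\rho$. Given $x\in P\in\mathcal P$, consider a ranking with good set $P$ in which $x$ is the best state and $z$ is the best bad state. Then $x$ is a record, and every bad state other than $z$ is a veto. Whenever $S$ serves this demand, $x\in S\setminus\{z\}\subseteq P$. Thus $\chi\le\rho$, and Theorem 3.1 completes the proof. ∎
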